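# REVERSIBLE M-MATRIX RICCATI EQUATIONS AND RESISTOR NETWORKS: APPLYING THE SOLUTION IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riccati equation $XCX-XE-AX+B=0$ of a transport model $Jg'+Mg=0$, where $J$ is diagonal and $M$ is an irreducible M-matrix with $m$ nonzero entries, diagonally dominant by rows and columns. No rank structure is assumed. We prove that, if $M$ is symmetric, the minimal nonnegative solution can be multiplied by a vector to normwise accuracy $\varepsilon$ in $m\Lambda^{O(1)}$ expected arithmetic operations. Here $\Lambda$ is logarithmic in the order, in the range of the data and in $1/\varepsilon$. The bound does not depend on the distance from the critical case, and it also holds for the reflection and transmission matrices of a finite slab. For nonsymmetric $M$ it is multiplied by a power of the sector constant. The algorithm rests on a structure theorem. For symmetric, strictly dominant $M$, a matrix assembled from the solution and its dual is spectrally equivalent, within one logarithmic factor, to the Schur complement of a resistor network made of copies of the graph of $M$.

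**Key words.** Nonsymmetric algebraic Riccati equation, M-matrix, transport theory, fluid queue, graph Laplacian, preconditioning.

**AMS subject classifications.** 15A24, 65F08, 65F45, 82C70

## 1. Introduction

Once the velocities have been discretized, the reflection of particles by a homogeneous half-space is described by the minimal nonnegative solution of a nonsymmetric algebraic Riccati equation (NARE)

$$XCX-XE-AX+B=0. \tag{1.1}$$

Behind it is the linear system

$$Jg'(t)+Mg(t)=0, \tag{1.2}$$

where $t$ is the depth, $J=\operatorname{diag}(j_1,\dots,j_N)$ is real, and $M\in\mathbb R^{N\times N}$ is irreducible with

$$M_{uv}\le0\quad(u\ne v),\qquad M\mathbf 1\ge0,\qquad M^T\mathbf 1\ge0. \tag{1.3}$$

Here $\mathbf 1$ is the vector of ones. Divide the states into blocks $1$, $2$, $0$ according as $j_u>0$, $j_u<0$, $j_u=0$. The first two blocks are assumed nonempty and contain $n$ states in all. Let $\Omega=\operatorname{diag}(|j_u|)$ on these states, and let $\widehat M$ be the Schur complement obtained by eliminating block $0$. The coefficients of (1.1) are given by

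$$\mathcal M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix}=\Omega^{-1}\widehat M. \tag{1.4}$$

Every NARE with an irreducible M-matrix takes this form after a scaling by Perron vectors. We take the pair $(M,J)$ as the input, and call it *reversible* if $M=M^T$.

Reversibility is the usual situation in transport theory. Take directions with cosines $\mu_u$ and weights $c_u$, an albedo $c\le1$, and a scattering kernel $k_{uv}\ge0$ with $\sum_vk_{uv}c_v=1$. Then

$$J=\operatorname{diag}(c_u\mu_u),\qquad M=\operatorname{diag}(c_u)-c\,(c_uk_{uv}c_v)_{u,v},$$

and the symmetry of $M$ is the reciprocity law $k_{uv}=k_{vu}$. Fluid queues driven by a reversible Markov chain give reversible pairs as well.

For general coefficients the method of choice is doubling [15, 4, 17], at $O(n^3)$ arithmetic operations (ops) per step. Faster methods exploit ranks. In the model of Juang and Lin [19], $\mathcal M$ is diagonal plus rank one, and algorithms of quadratic cost are given in [5, 23]. Bini, Meini and Poloni [7] prove that cyclic reduction and doubling generate Cauchy-like matrices when $\mathcal M$ is diagonal plus rank $r$. They obtain $O(n^2r)$ ops per step, and report a loss of accuracy near the critical case. Later large-scale methods [21, 16, 27, 2] require a constant term of low rank, and the analysis of cyclic reduction in [6] requires off-diagonal blocks of low rank. A general scattering kernel, even a sparse one, has none of these properties.

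In this paper we show that reversibility can take the place of rank structure. Let $m$ be the number of nonzero entries of $M$, let $W$ bound the range of the data in the sense of (2.1)–(2.2), and put $\Lambda=\log(NW/\varepsilon)$. For every reversible pair, the product $Xx$ can be computed with error at most $\varepsilon\|x\|_\infty$ in

$$m\,\Lambda^{O(1)}$$

expected ops (Theorem 5.2). Up to logarithmic factors, finding the response of the medium to an incoming beam therefore costs as much as reading the scattering matrix. The bound includes the critical case and extends to slabs of finite thickness. For a nonreversible pair it is multiplied by $\kappa^{16}$, where $\kappa$ is a sector constant of $M$. The rank-$r$ equations of [7] have $\kappa\le r+1$. We know of no published algorithm for reversible pairs that attains nearly linear cost and high accuracy without further structure.

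The algorithm comes from a description of the solution. Let $Y$ be the minimal solution of the dual equation, and set

$$S=\Omega\begin{bmatrix}I&-Y\\-X&I\end{bmatrix}.$$

Suppose that $M$ is symmetric with row sums at least $\sigma>0$. Without knowing $X$, we construct a resistor network from $K=O(\log(W/\sigma))$ copies of the graph of $M$, whose Schur complement $Z$ satisfies

$$\tfrac1{576}\,Z\preceq S\preceq576\,K\,Z$$

(Theorem 3.6). The constants are the same for all graphs and all velocities. Since $S^{-1}$ is an average of resolvents, we apply $S$ by solving a system with $S^{-1}$, preconditioned by $Z$. Every linear system that arises is reduced to graph Laplacians, for which nearly linear solvers exist [26, 20].

Several ingredients have precedents. Looking for structure in an averaged inverse is the approach of [7], and our formula for $S^{-1}$ is a form of the sign function integral [25]. Preconditioning transport by diffusion is classical [1]. For anisotropic scattering, in a more general geometry than ours, [12] proves a contraction factor equal to the albedo and supports better behavior near $c=1$ by heuristics and experiments. Norm equivalences for half-space problems, with constants depending on the model, go back to Beals [3]. The network resembles the extension of [9]. Testing an equation against a smoothed sign is familiar from [8, 13]; the point here is to construct such a sign on an arbitrary weighted graph with absolute constants.

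Laplacian solvers have been used for the exponential of a Laplacian [24], where all particles move in the same direction. The recovery method of [18] inverts the inverse of a symmetric M-matrix in nearly quadratic time. One could also apply the directed solver of [10] to an upwind discretization of (1.2), but the grid would grow like a power of $1/\varepsilon$.

Section 2 collects the tools. Section 3 proves the structure theorem and Section 4 derives the algorithm, both in the presence of absorption. Section 5 removes that assumption, and Section 6 discusses the limits of the results.

## 2. Preliminary tools

### 2.1. Notation

We put $L=(M+M^T)/2$, and write $\|x\|_P^2=x^*Px$ for $P\succeq0$. A subscript $*$ restricts a vector or a matrix of order $N$ to the $n$ states with $j_u\neq0$. Vectors of length $n$ are padded with zeros when length $N$ is needed. The real part of a matrix is taken entrywise.

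The thickness of the medium is $\tau\in(0,\infty]$. The number $W\ge2$ satisfies

$$|M_{uv}|\le W,\qquad W^{-1}\le|j_u|\le W\ \text{ if }j_u\ne0,\qquad W^{-1}\le\tau\le W\ \text{ if }\tau<\infty. \tag{2.1}$$

In Section 5 we also require that

$$\text{the pairs }\{u,v\}\text{ with }|M_{uv}|\ge W^{-1}\text{ form a connected graph on all states.} \tag{2.2}$$

These conditions impose no lower bound on $M\mathbf 1$ or on $|\operatorname{tr}J|$. The *critical case* is the one in which both vanish. Elementary scalar functions count as one operation, and all implied constants are absolute.

### 2.2. The sector constant

A number $\kappa\ge1$ is a *sector constant* of $M$ if

$$|x^*Mz|\le\kappa\|x\|_L\|z\|_L\qquad(x,z\in\mathbb C^N). \tag{2.3}$$

For symmetric $M$ we may take $\kappa=1$. By the Cauchy–Schwarz inequality, (2.3) is preserved when matrices with the same $\kappa$ are added. The next bound is a standard consequence of cycle decompositions; compare [22].

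**LEMMA 2.1.** *If every simple directed path in the graph of $M$ has at most $p$ vertices, then $(p+1)/2$ is a sector constant. In particular, one may always assume $\kappa\le N$.*

*Proof.* Decompose the flow $(-M_{uv})_{u\neq v}$ into simple cycles and simple paths leading from vertices of excess outflow to vertices of excess inflow. The total weight of the pieces containing $u$ is the larger of its inflow and outflow, which is at most $M_{uu}$. So $M$ is a nonnegative diagonal matrix plus a nonnegative combination of matrices $I-\Pi$, each supported on one piece, where $\Pi$ is the shift along that piece.

For a cycle of length $q$, the matrix $I-\Pi$ is normal. Its eigenvalues satisfy $|\lambda|\le\operatorname{Re}\lambda/\sin(\pi/q)\le(q/2)\operatorname{Re}\lambda$. A path with $q$ vertices gives a principal submatrix of the matrix of a cycle of length $q+1$. □

The equations of [7] have $\mathcal M=D-UV^T$, with $D$ diagonal and $U,V$ positive of size $n\times r$. This is the Schur complement of

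$$\begin{bmatrix}D&-U\\-V^T&I_r\end{bmatrix},$$

where the last $r$ states have velocity zero. After scaling to the form (1.3), we have $m=O(nr)$, and Lemma 2.1 gives $\kappa=r+1$. For $r=1$ the graph is a star and the scaling can be chosen to make $M$ symmetric.

### 2.3. Half-spaces and slabs

The matrix (1.4) is an irreducible M-matrix with $\mathcal M\mathbf 1\ge0$. We use the following known facts [14, 4].

**THEOREM 2.2.** *Equation (1.1) has a minimal nonnegative solution $X$, and $X\mathbf 1\le\mathbf 1$. If $\mathcal M$ is replaced by an entrywise larger matrix of the same kind, no entry of $X$ increases. If $\mathcal M$ is nonsingular, then $E-CX$ is a nonsingular M-matrix.*

The dual solution $Y$ is the minimal solution for $(M,-J)$. In (1.2), block $0$ of $g$ is determined by $g_*$. If $M$ is nonsingular, then

$$g_*(t)=\begin{bmatrix}I\\X\end{bmatrix}e^{-t(E-CX)}x_1\quad(t>0),\qquad g_*(t)=\begin{bmatrix}Y\\I\end{bmatrix}e^{t(A-BY)}x_2\quad(t<0) \tag{2.4}$$

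define exponentially decaying solutions. Every real solution satisfies

$$(g^TJg)'=-2\|g\|_L^2. \tag{2.5}$$

For $\tau<\infty$, prescribe the incoming data $g_1(0)=x_1$ and $g_2(\tau)=x_2$. If they vanish, (2.5) gives $g_2(0)=0$, hence $g=0$. So the problem is uniquely solvable, and we can define

$$\begin{bmatrix}g_1(\tau)\\g_2(0)\end{bmatrix}=\mathcal R\begin{bmatrix}x_1\\x_2\end{bmatrix},\qquad \mathcal R=\begin{bmatrix}T_1&Y\\X&T_2\end{bmatrix}. \tag{2.6}$$

The blocks $X,Y$ describe reflection and $T_1,T_2$ transmission. As a function of $\tau$, the block $X$ solves $X'=XCX-XE-AX+B$ with $X(0)=0$. For $\tau=\infty$ we define $\mathcal R$ using the minimal solutions $X,Y$ and $T_1=T_2=0$.

### 2.4. Laplacian systems and Richardson's iteration

A *Laplacian system* is a linear system whose matrix is real symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums.

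**THEOREM 2.3** ([26, 20]). *There is a randomized algorithm that, given a Laplacian system $Px=b$ with $m$ nonzero entries and $0<\eta\le1/2$, finds $\tilde x$ with $\|\tilde x-x\|_P\le\eta\|x\|_P$ in $m(\log m)^{O(1)}\log(1/\eta)$ expected ops.*

**LEMMA 2.4.** *Let $P\succ0$. Suppose that $\operatorname{Re}x^*Hx\ge\alpha\|x\|_P^2$ and $|x^*Hz|\le\beta\|x\|_P\|z\|_P$ for all $x,z$, where $\alpha>0$. Then*

$$x\leftarrow x+\alpha\beta^{-2}P^{-1}(b-Hx)$$

*multiplies the $P$-norm of the error by at most $(1-\alpha^2/\beta^2)^{1/2}$.*

This follows by expanding $\|z-\alpha\beta^{-2}P^{-1}Hz\|_P^2$.

## 3. Structure analysis of the solution

In this section and the next, we assume (2.1), (2.3) and

$$M\mathbf 1\ge\sigma\mathbf 1,\qquad M^T\mathbf 1\ge\sigma\mathbf 1,\qquad 0<\sigma\le1. \tag{3.1}$$

We study the matrix

$$S=\Omega\begin{bmatrix}I+T_1&-Y\\-X&I+T_2\end{bmatrix}. \tag{3.2}$$

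Applying $S$ to $(x_1,0)$ and to $(0,x_2)$ gives the products with all four blocks of $\mathcal R$.

### 3.1. Functional formulation

Put $\varphi(y)=M+\mathrm iyJ$. For real $y$ its Hermitian part is $L\succeq\sigma I$, so $\|\varphi(y)^{-1}\|_2\le1/\sigma$. Define a measure $\mu$ on $(0,\infty)$ as follows. If $\tau=\infty$, then $d\mu=dy/\pi$. Otherwise $\mu$ has mass $2/\tau$ at each positive odd multiple of $\pi/\tau$.

**LEMMA 3.1.** *The matrix $S$ is nonsingular, and*

$$S^{-1}=\tfrac12\Omega^{-1}+\int_0^\infty\operatorname{Re}\big(\varphi(y)^{-1}\big)_*\,d\mu(y). \tag{3.3}$$

*For every $b\in\mathbb R^n$ there is a real solution $g$ of (1.2) on $0<|t|<\tau/2$ such that $J(g(0^+)-g(0^-))=b$ and*

$$b^TS^{-1}b=\tfrac12\|b\|_{\Omega^{-1}}^2+\mathcal E,\qquad \mathcal E=\int_{-\tau/2}^{\tau/2}\|g\|_L^2\,dt. \tag{3.4}$$

*Proof.* Let $x\in\mathbb R^n$ and $b=Sx$. For $\tau=\infty$, define $g$ by (2.4). For $\tau<\infty$, take the solution on $(0,\tau)$ with incoming data $(x_1,-x_2)$, and extend it by $g(t-\tau)=-g(t)$. In both cases

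$$g_*(0^+)=\begin{bmatrix}x_1\\Xx_1-T_2x_2\end{bmatrix},\qquad g_*(0^-)=\begin{bmatrix}Yx_2-T_1x_1\\x_2\end{bmatrix}.$$

Hence $J(g(0^+)-g(0^-))=b$, and the mean $\bar g$ of the two limits satisfies $\bar g_*=x-\frac12\Omega^{-1}b$.

Integrate (2.5) on both sides of $0$. The terms at $\pm\tau/2$ cancel, and we obtain

$$\mathcal E=b^T\bar g=b^Tx-\tfrac12\|b\|^2_{\Omega^{-1}}.$$

If $b=0$, then $g=0$ and so $x=0$. This proves that $S$ is nonsingular, and gives (3.4).

Let $\hat g(y)=\int_{-\tau/2}^{\tau/2}e^{-\mathrm iyt}g(t)\,dt$, where $y$ is an odd multiple of $\pi/\tau$ if $\tau<\infty$. Integration by parts gives $\varphi(y)\hat g(y)=b$. Since $g$ is piecewise smooth, symmetric Fourier inversion at $t=0$ converges to $\bar g$. Pairing $y$ with $-y$ yields (3.3). □

In particular, $S$ is symmetric when $M$ is.

Fix $0<\delta\le1$ and choose frequencies $y_1>\dots>y_K$ with $y_{k+1}=y_k/2$. The lowest is $y_K=\pi/\tau$ if $\tau<\infty$, and $y_K=\delta\sigma/W$ otherwise. The integer $K$ is the least one for which $y_1\ge8W^2/\delta$. Then

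$$K=O\Big(\log\frac W{\sigma\delta}\Big),\qquad \mu([y,2y))\le y\quad\text{for }y\ge y_K. \tag{3.5}$$

For finite $\tau$, the second bound follows from $y/\pi+2/\tau\le3y/\pi$.

**LEMMA 3.2.** *The contribution $R$ of the frequencies outside $[y_K,2y_1)$ to the integral (3.3) satisfies $\|\Omega^{1/2}R\,\Omega^{1/2}\|_2\le2\delta$.*

*Proof.* Frequencies below $y_K$ occur only for $\tau=\infty$, and contribute at most $y_KW/\sigma=\delta$. For the high frequencies, use

$$\operatorname{Re}\big(\varphi(y)^{-1}\big)_*=(\widehat M+\mathrm iyJ_*)^{-1}\widehat M(\widehat M-\mathrm iyJ_*)^{-1}.$$

The matrix $\widehat M$ satisfies (1.3) and has diagonal entries at most $W$. So $\|\Omega^{-1/2}\widehat M\Omega^{-1/2}\|_2\le2W^2$, and the scaled integrand has norm at most $8W^2/y^2$ for $y\ge4W^2$. Summing over dyadic intervals by (3.5) gives at most $8W^2/y_1\le\delta$. □

### 3.2. Multipliers

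Write $L=L_0+\operatorname{diag}(L\mathbf 1)$, where $L_0$ is the graph Laplacian with weights $w_{uv}=-L_{uv}$. Note that $L\mathbf 1\ge\sigma\mathbf 1$.

**DEFINITION 3.3.** A vector $\theta\in[-1,1]^N$ is a *multiplier at frequency $y>0$* if the residual $d=yJ\mathbf 1-L_0\theta$ has the following property: whenever $|d_u|>\sigma/2$, the entry $\theta_u$ has the sign of $d_u$ and $|\theta_u|\ge1/2$.

Multipliers exist. Indeed, a minimizer of $\frac12\theta^TL_0\theta-y\,\theta^TJ\mathbf 1$ on the cube $[-1,1]^N$ has $\theta_u=\operatorname{sign}d_u$ wherever $d_u\neq0$. One may think of $\theta$ as the sign of the velocity, averaged over distances of order $1/y$.

With a multiplier we associate $\Theta=\operatorname{diag}(\theta)$ and

$$\Gamma=\operatorname{diag}\Big(\tfrac12\sum_{v\ne u}w_{uv}(\theta_u-\theta_v)^2\Big),\qquad V=\Gamma+\operatorname{diag}(|d_u|),\qquad P=L+V.$$

Thus $P$ differs from $L$ by a nonnegative diagonal matrix.

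**LEMMA 3.4.** *For all $x,z\in\mathbb C^N$,*

1. $|y\,x^*Jz|\le\|x\|_P\|z\|_P$;
2. $\|\Theta x\|_P\le2\|x\|_P$;
3. $y\,x^*\Theta Jx\ge\frac12\|x\|_P^2-3\|x\|_L^2$.

*Proof.* On an edge $\{u,v\}$, oriented arbitrarily, put $\nabla f=f_u-f_v$ and $\langle f\rangle=(f_u+f_v)/2$. With entrywise products, $\nabla(fh)=\langle f\rangle\nabla h+\langle h\rangle\nabla f$. Moreover,

$$\sum_uyj_uf_u=\sum_{\rm edges}w\,\nabla\theta\,\nabla f+\sum_ud_uf_u, \tag{3.6}$$

and

$$\sum_{\rm edges}w(\nabla\theta)^2|\langle x\rangle|^2\le\sum_{\rm edges}w(\nabla\theta)^2\langle|x|^2\rangle=\|x\|_\Gamma^2.$$

Take $f=\bar xz$ in (3.6). The modulus of the right-hand side is at most

$$\|x\|_\Gamma\|z\|_L+\|x\|_L\|z\|_\Gamma+\|x\|_{V-\Gamma}\|z\|_{V-\Gamma}\le\|x\|_P\|z\|_P.$$

This is part 1.

The product rule and $|\theta_u|\le1$ give $\|\Theta x\|_L\le\|x\|_L+\|x\|_\Gamma$. Also $\|\Theta x\|_V\le\|x\|_V$. Hence $\|\Theta x\|_P^2\le3\|x\|_P^2$, which implies part 2.

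Finally, take $f=\theta|x|^2$ in (3.6). We have $\nabla|x|^2=2\operatorname{Re}(\langle\bar x\rangle\nabla x)$, and Definition 3.3 gives $\theta_ud_u\ge\frac12|d_u|-\sigma$. Therefore

$$\begin{aligned}y\,x^*\Theta Jx&\ge\|x\|_\Gamma^2-2\|x\|_\Gamma\|x\|_{L_0}+\tfrac12\|x\|_{V-\Gamma}^2-\sigma\|x\|_2^2\\&\ge\tfrac12\|x\|_V^2-2\|x\|_L^2,\end{aligned}$$

which implies part 3. □

Choose a multiplier at each frequency $y_k$, and call the associated matrices $\Theta_k,V_k,P_k$. The imaginary part of $\varphi(y)$ is indefinite and may be much larger than $L$. Nevertheless, a diagonal scaling makes $\varphi(y)$ comparable with $P_k$.

**LEMMA 3.5.** *Let $F_k=10\kappa^2I-\mathrm i\Theta_k$. For $y\in[y_k,2y_k]$,*

$$\operatorname{Re}x^*F_k\varphi(y)x\ge\tfrac14\|x\|_{P_k}^2,\qquad |x^*F_k\varphi(y)z|\le36\kappa^3\|x\|_{P_k}\|z\|_{P_k}, \tag{3.7}$$

*and*

$$\|P_k^{1/2}\varphi(y)^{-1}P_k^{1/2}\|_2\le48\kappa^2. \tag{3.8}$$

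*For complex $y$ within distance $y_k/(96\kappa^2)$ of this interval, (3.8) holds with $96\kappa^2$.*

*Proof.* Drop the index $k$ from the matrices. By (2.3) and Lemma 3.4,

$$\begin{aligned}\operatorname{Re}x^*F\varphi(y)x&=10\kappa^2\|x\|_L^2+y\,x^*\Theta Jx+\operatorname{Im}\big((\Theta x)^*Mx\big)\\&\ge(10\kappa^2-6)\|x\|_L^2+\tfrac12\|x\|_P^2-2\kappa\|x\|_P\|x\|_L.\end{aligned}$$

The last product is at most $\frac14\|x\|_P^2+4\kappa^2\|x\|_L^2$. This proves the first inequality in (3.7). The second follows from

$$\|F^*x\|_P\le12\kappa^2\|x\|_P,\qquad |x^*\varphi(y)z|\le(\kappa+2)\|x\|_P\|z\|_P.$$

We also obtain $\frac14\|x\|_P^2\le12\kappa^2\|x\|_P\|\varphi(y)x\|_{P^{-1}}$, which is (3.8). The assertion for complex $y$ follows from a Neumann series, because $\|P^{-1/2}JP^{-1/2}\|_2\le1/y_k$. □

### 3.3. Network structure

The network has $n$ terminals with potentials $x$, and $K$ layers with potentials $z^{(1)},\dots,z^{(K)}\in\mathbb R^N$. Put $z^{(K+1)}=0$. Its energy is

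$$\mathcal N(x,z)=\|x-z^{(1)}_*\|_\Omega^2+\sum_{k=1}^K\frac1{y_k}\Big(\|z^{(k)}\|_L^2+\|z^{(k)}-z^{(k+1)}\|_{V_k}^2\Big). \tag{3.9}$$

Each layer is a scaled copy of the graph of $L$, and each vertex is joined to its copy in the next layer. The network has $O(Km)$ resistors. Its Schur complement on the terminals is defined by

$$x^TZx=\min_z\mathcal N(x,z).$$

Taking $z=0$ shows that $Z\preceq\Omega$. The minimizer solves one Laplacian system, and then $Zx=\Omega(x-z_*^{(1)})$.

**THEOREM 3.6.** *Assume (2.1), (2.3) and (3.1). For any choice of multipliers and all $b,b'\in\mathbb R^n$,*

$$b^TS^{-1}b\ge\frac{\|b\|_{Z^{-1}}^2}{576\kappa^2K},\qquad |b^TS^{-1}b'|\le576\kappa^2\|b\|_{Z^{-1}}\|b'\|_{Z^{-1}}. \tag{3.10}$$

*In particular, if $M$ is symmetric, then $\frac1{576}Z\preceq S\preceq576KZ$.*

*Proof.* We compare both $Z^{-1}$ and $S^{-1}$ with

$$G=\Omega^{-1}+\sum_{k=1}^Ky_k(P_k^{-1})_*.$$

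*Step 1: the network.* The formula for a minimum norm solution gives

$$x^TG^{-1}x=\min_f\Big\{\Big\|x-\sum_kf_*^{(k)}\Big\|_\Omega^2+\sum_k\frac1{y_k}\big(\|f^{(k)}\|_L^2+\|f^{(k)}\|_{V_k}^2\big)\Big\}.$$

Under the change of variables $f^{(k)}=z^{(k)}-z^{(k+1)}$, this expression differs from (3.9) only in the terms containing $L$. Put $a_k=y_k^{-1/2}\|z^{(k)}\|_L$ and $a_k'=y_k^{-1/2}\|f^{(k)}\|_L$. Then

$$a_k\le\sum_{i\ge k}2^{-(i-k)/2}a_i',\qquad a_k'\le a_k+2^{-1/2}a_{k+1}.$$

Young's convolution inequality gives $\sum a_k^2\le12\sum(a_k')^2$ and $\sum(a_k')^2\le3\sum a_k^2$. Consequently

$$\tfrac13Z^{-1}\preceq G\preceq12Z^{-1}. \tag{3.11}$$

*Step 2: the upper bound.* Split the integral (3.3) into the intervals $[y_k,2y_k)$ and the remainder. By (3.5), (3.8) and Lemma 3.2,

$$\begin{aligned}|b^TS^{-1}b'|&\le(\tfrac12+2\delta)\|b\|_{\Omega^{-1}}\|b'\|_{\Omega^{-1}}+48\kappa^2\sum_ky_k\|b\|_{P_k^{-1}}\|b'\|_{P_k^{-1}}\\&\le48\kappa^2\|b\|_G\|b'\|_G.\end{aligned}$$

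With (3.11), this is the second inequality in (3.10).

*Step 3: the lower bound.* Fix $k$ and write $y,\Theta,P$ for $y_k,\Theta_k,P_k$. Take $g$ and $\mathcal E$ from Lemma 3.1, and put $Q=b^TS^{-1}b$. Since $1/y<\tau/2$, we may define on $(0,1/y]$

$$h(t)=g(t)-g(-t),\qquad p(t)=g(t)+g(-t).$$

These functions satisfy

$$Jh'=-Mp,\qquad Jh(0^+)=b,\qquad\int_0^{1/y}\big(\|h\|_L^2+\|p\|_L^2\big)\,dt\le2\mathcal E.$$

We first bound $U^2=\int_0^{1/y}\|h\|_P^2\,dt$. Let $q=h^T\Theta Jh$. Then $q(0^+)\le\|b\|_{\Omega^{-1}}^2$, and

$$|q'|=2|(\Theta h)^TMp|\le4\kappa\|h\|_P\|p\|_L.$$

Thus, throughout the interval,

$$q(t)\le\|b\|_{\Omega^{-1}}^2+4\kappa U\sqrt{2\mathcal E}\le\|b\|_{\Omega^{-1}}^2+\tfrac14U^2+32\kappa^2\mathcal E.$$

On the other hand, part 3 of Lemma 3.4 shows that the mean of $q$ is

$$y\int_0^{1/y}q\,dt\ge\tfrac12U^2-6\mathcal E.$$

Combining the two estimates with (3.4), we obtain

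$$U^2\le4\|b\|_{\Omega^{-1}}^2+152\kappa^2\mathcal E\le152\kappa^2Q.$$

Next, integrate the derivative of $(1-yt)Jh(t)$ to get

$$b=\int_0^{1/y}\big(yJh+(1-yt)Mp\big)\,dt.$$

Part 1 of Lemma 3.4 gives $\|yJh\|_{P^{-1}}\le\|h\|_P$. Since $L\preceq P$, (2.3) gives $\|Mp\|_{P^{-1}}\le\kappa\|p\|_L$. By the Cauchy–Schwarz inequality,

$$y\|b\|_{P^{-1}}^2\le\big(U+\kappa\sqrt{2\mathcal E}\big)^2\le190\kappa^2Q.$$

Sum over $k$ and add $\|b\|_{\Omega^{-1}}^2\le2Q$. This yields $b^TGb\le192\kappa^2KQ$, and (3.11) completes the proof. □

## 4. The main algorithm

To use Theorem 3.6 we must compute the multipliers and apply $S^{-1}$. Both tasks reduce to Laplacian systems.

### 4.1. Computing the multipliers

We replace the constraint $|\theta_u|\le1$ by an exponential penalty. The maximum principle then controls Newton's method in the infinity norm, independently of $N$. A related use of this norm appears in matrix scaling [11].

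**LEMMA 4.1.** *Let $\rho=W(1+y)/\sigma$. A multiplier at frequency $y$ can be computed by solving $O(\log\rho)$ Laplacian systems on the graph of $L$, each to relative accuracy $(N\rho)^{-O(1)}$, with $O(m)$ further ops per system.*

*Proof.* Put $a=\max\{y\|J\|_\infty,\sigma\}$ and $\nu=8+2\log(a/\sigma)$. For $\gamma>0$ consider

$$L_0\xi+\gamma\sinh\xi=\nu yJ\mathbf 1, \tag{4.1}$$

with $\sinh$ acting entrywise. This is the stationarity equation of a strongly convex function, so it has a unique solution $\xi(\gamma)$. Looking at the largest and smallest entries gives

$$\|\sinh\xi(\gamma)\|_\infty\le\nu a/\gamma. \tag{4.2}$$

At any point $\xi$, the Jacobian $H=L_0+\gamma\operatorname{diag}(\cosh\xi)$ is the matrix of a Laplacian system, and

$$H^{-1}\ge0,\qquad H^{-1}(\gamma\cosh\xi)=\mathbf 1. \tag{4.3}$$

Differentiating (4.1) and using (4.3) gives $\|d\xi/d\log\gamma\|_\infty\le1$.

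For scalars $s$ and $|h|\le1/2$,

$$|\sinh(s+h)-\sinh s-h\cosh s|\le(e^{|h|}-1-|h|)\cosh s\le0.6\,h^2\cosh s.$$

By (4.3), a Newton step therefore turns an error $\eta\le1/2$ in the infinity norm into an error at most $0.6\eta^2\le0.3\eta$. If the step is computed with relative error $1/10$ in that norm, the new error is still at most $\eta/2$.

Start from $\gamma_0=4\nu a$, where the zero vector has error at most $1/4$ by (4.2). Repeatedly decrease $\log\gamma$ by at most $1/4$ and take one Newton step. The error after each step is at most $1/4$. In $O(\nu)$ steps we reach $\gamma_1=\nu a/\sinh(\nu-1)$. Another $O(\log(W/\sigma))$ Newton steps give $\tilde\xi$ with

$$\|\tilde\xi-\xi\|_\infty\le\sigma/(8W),\qquad\xi=\xi(\gamma_1).$$

All the Jacobians encountered have condition number $\rho^{O(1)}$, so the stated accuracy of the linear solves suffices.

We claim that $\theta=\tilde\xi/\nu$ is a multiplier. By (4.2), $\|\xi\|_\infty\le\nu-1$, so $\|\theta\|_\infty\le1$. Since $\|L_0\|_\infty\le2W$, its residual satisfies

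$$\|d-(\gamma_1/\nu)\sinh\xi\|_\infty\le\sigma/4.$$

If $|\xi_u|\le\nu/2+1$, then

$$(\gamma_1/\nu)|\sinh\xi_u|\le a\,e^{2-\nu/2}<\sigma/4.$$

Hence $|d_u|>\sigma/2$ forces $|\xi_u|>\nu/2+1$. In that case $d_u$, $\xi_u$ and $\theta_u$ have the same sign, and $|\theta_u|>1/2$. □

### 4.2. Quadrature

**LEMMA 4.2.** *Let $p=\lceil\log_2(96\kappa^2/\delta)\rceil$. In $\kappa^2Kp^{O(1)}$ ops one can compute $O(\kappa^2Kp)$ nodes $\eta_i\in[y_K,2y_1]$ and real weights $\omega_i$, with $\sum|\omega_i|=O(py_1)$, such that*

$$\Psi=\tfrac12\Omega^{-1}+\sum_i\omega_i\operatorname{Re}\big(\varphi(\eta_i)^{-1}\big)_*$$

*satisfies $\|Z^{1/2}(\Psi-S^{-1})Z^{1/2}\|_2\le24\delta$.*

*Proof.* Divide each $[y_k,2y_k)$ into $\lceil384\kappa^2\rceil$ equal intervals. On each of them, interpolate $\varphi(y)^{-1}$ at $p$ Chebyshev nodes and integrate the interpolant against $\mu$. The weights are obtained from the moments of $\mu$, which are integrals of powers or power sums over an arithmetic progression. Their bound follows from (3.5) and the bound on the Lebesgue constant.

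Consider an interval of half-length $r$. By Lemma 3.5, $P_k^{1/2}\varphi(y)^{-1}P_k^{1/2}$ is analytic and bounded by $96\kappa^2$ on the concentric disc of radius $8r$. Hermite's formula bounds the interpolation error by

$$96\kappa^2\cdot\tfrac87\big(\tfrac27\big)^p\le\delta.$$

Using (3.5) and Lemma 3.2 as in Step 2 above, we get $|b^T(\Psi-S^{-1})b'|\le2\delta\|b\|_G\|b'\|_G$. Now apply (3.11). □

### 4.3. The iteration

Algorithm 1 computes $b\approx Sx$ by solving $\Psi b=x$. The step lengths $s_{\rm in}$ and $s_{\rm out}$ are those of Lemma 2.4, with the constants given in the proof below.

```
function b = applyS(M, J, τ, x)
  % preprocessing, independent of x
  for k = 1:K
    compute a multiplier at frequency y_k        (Lemma 4.1)
    form V_k, P_k and F_k
  end for
  form the network (3.9) and the nodes and weights of Lemma 4.2
  b = 0
  repeat                                         % outer iteration
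    for each node η_i, lying in [y_k, 2y_k]
      g_i = 0
      repeat                                     % inner iteration
        g_i = g_i + s_in * P_k^{-1} F_k (b − φ(η_i) g_i)
      end repeat
    end for
    r = x − Ω^{-1} b / 2 − Σ_i ω_i Re(g_i)_*
    b = b + s_out * Z r                          % one network solve
  end repeat
end function
```

Algorithm 1: Product with the matrix $S$

**THEOREM 4.3.** *Assume (2.1), (2.3) and (3.1). Let $0<\varepsilon\le1/2$ and $\Lambda_\sigma=\log(NW/(\sigma\varepsilon))$. For any $x\in\mathbb R^n$, the vector $\mathcal Rx$ can be computed with error at most $\varepsilon\|x\|_\infty$ in the infinity norm by solving $O(\kappa^{16}\Lambda_\sigma^6)$ Laplacian systems. Each has $O(m\Lambda_\sigma)$ nonzero entries and is solved to relative accuracy $e^{-O(\Lambda_\sigma)}$. The remaining work is deterministic and takes $m\kappa^{16}\Lambda_\sigma^{O(1)}$ ops.*

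*Proof.* We may assume $\kappa\le N$. By (3.2), it suffices to compute $\Omega^{-1}Sx$ with error at most $\frac\varepsilon2\|x\|_\infty$. Take $\delta=e^{-c\Lambda_\sigma}$, where $c$ is a large absolute constant. Then $K$ and $p$ are $O(\Lambda_\sigma)$.

Put $\alpha=(576\kappa^2K)^{-1}$ and $\beta=576\kappa^2$. For large $c$ we have $24\delta\le\alpha/2$. By Theorem 3.6 and Lemma 4.2, the matrix $\Psi$ satisfies the hypotheses of Lemma 2.4 with $P=Z^{-1}$ and constants $\alpha/2$, $2\beta$. Moreover, from $\Psi^{-1}-S=\Psi^{-1}(S^{-1}-\Psi)S$,

$$\|\Psi^{-1}x-Sx\|_{Z^{-1}}\le48\delta\alpha^{-2}\|x\|_Z.$$

Since $Z\preceq\Omega$, this implies

$$\|\Omega^{-1}(\Psi^{-1}x-Sx)\|_\infty\le48\delta\alpha^{-2}W\sqrt N\,\|x\|_\infty\le\tfrac\varepsilon4\|x\|_\infty$$

for large $c$.

The outer iteration approximates $\Psi^{-1}x$ to the required accuracy in

$$O\big((\beta/\alpha)^2\Lambda_\sigma\big)=O(\kappa^8\Lambda_\sigma^3)$$

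steps. Each step needs one network solve and $O(\kappa^2\Lambda_\sigma^2)$ solves with matrices $\varphi(\eta_i)$. By (3.7), the inner iteration satisfies Lemma 2.4 with constants $1/4$ and $36\kappa^3$. It reaches relative accuracy $e^{-O(\Lambda_\sigma)}$ with $O(\kappa^6\Lambda_\sigma)$ Laplacian solves. Multiplying these counts gives $O(\kappa^{16}\Lambda_\sigma^6)$. The multipliers require only $O(\Lambda_\sigma^2)$ further systems.

It remains to account for inexact solves. The matrices $P_k$, $F_k$, $\varphi(\eta_i)$, $Z$ and the network matrix, their inverses, and the weights $\omega_i$ all have norms at most $e^{O(\Lambda_\sigma)}$. Both iterations are contractions, with factors at most $1-e^{-O(\Lambda_\sigma)}$. An error $\eta$ committed at every step therefore changes the result by at most $e^{O(\Lambda_\sigma)}\eta$. Hence relative accuracy $e^{-c'\Lambda_\sigma}$ suffices for a large absolute constant $c'$. □

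## 5. Singular and critical equations

We now drop (3.1). The cost in Theorem 4.3 depends only logarithmically on $\sigma$, so we can afford to add a very small absorption. What is needed is a perturbation bound that is uniform near the critical case.

**LEMMA 5.1.** *Assume (2.1) and (2.2). For $0<\sigma\le1$, let $\mathcal R_\sigma$ be the matrix (2.6) of the pair $(M_\sigma,J)$, where $M_\sigma=M+\sigma I$. Then*

$$\|\mathcal R-\mathcal R_\sigma\|_\infty=O\big((NW)^3\sigma^{1/4}\big).$$

*Proof.* Let $g$ and $g_\sigma$ solve the two problems on $(0,\tau)$ with the same incoming data, of infinity norm at most $1$. Their difference $h=g-g_\sigma$ has zero incoming data and satisfies $Jh'+M_\sigma h=\sigma g$. Multiply by $2h^T$, integrate, and use $2h^Tg\le2\|h\|_2^2+\frac12\|g\|_2^2$. The outgoing values of $h$ then satisfy

$$\|h_{\rm out}\|_\infty^2\le\frac{W\sigma}2\int_0^\tau\|g\|_2^2\,dt. \tag{5.1}$$

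This is valid if $\tau<\infty$, and also for the solutions (2.4) if $M$ is nonsingular.

*Case 1: $\tau<\infty$.* Suppose that the maximum of $(g_\sigma)_u(t)$ over $u$ and $t$ is positive and is attained away from the incoming data. There $j_u(g_\sigma)_u'\ge0$ and $(M_\sigma g_\sigma)_u>0$, which is impossible. The same holds for $-g_\sigma$, so $\|g_\sigma(t)\|_\infty\le1$. Letting the absorption tend to zero gives $\|g(t)\|_\infty\le1$. The right-hand side of (5.1) is therefore at most $NW^2\sigma/2$.

For $\tau=\infty$ it suffices to treat $X$, since $Y$ is obtained by changing the sign of $J$. Put $s=\mathbf 1^TM\mathbf 1$.

*Case 2: $\tau=\infty$ and $s\ge\sqrt\sigma$.* A unit vector $x$ has an entry of modulus at least $N^{-1/2}$. If all its entries have modulus at least $N^{-1/2}/2$, then $x^TLx\ge s/(4N)$. Otherwise, by (2.2), some edge of weight at least $1/(2W)$ has $|\nabla x|\ge N^{-3/2}/2$. In either case

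$$x^TLx\ge\frac{\sqrt\sigma}{8WN^3}.$$

So $M$ is nonsingular. By (2.5), $2\int_0^\infty\|g\|_L^2\,dt\le NW$. The right-hand side of (5.1) is thus at most $2W^3N^4\sqrt\sigma$.

*Case 3: $\tau=\infty$ and $s<\sqrt\sigma$.* Put $s_\sigma=\mathbf 1^TM_\sigma\mathbf 1\le2N\sqrt\sigma$. Theorem 2.2 gives $0\le X_\sigma\le X$ and $X\mathbf 1\le\mathbf 1$. We may therefore assume $6NWs_\sigma<1$, for otherwise the claim is trivial.

Suppose first that $\operatorname{tr}J\ge0$. Take a Perron pair of the nonsingular M-matrix $E_\sigma-C_\sigma X_\sigma$. Through (2.4), it gives $\lambda>0$ and a nonzero vector $z\ge0$ such that

$$M_\sigma z=\lambda Jz,\qquad z_2=X_\sigma z_1,$$

where the subscripts denote blocks. Irreducibility implies $z>0$. We show that $z$ is nearly constant.

Put $f=\log z$, $\operatorname{osc}f=\max f-\min f$, and $\Delta_{uv}=f_v-f_u$. From $\sum_u(M_\sigma z)_u/z_u=\lambda\operatorname{tr}J\ge0$ we obtain

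$$\sum_{u\ne v}|M_{uv}|(e^{\Delta_{uv}}-1)\le s_\sigma.$$

Also,

$$\sum_{u\ne v}|M_{uv}|\Delta_{uv}=f^T(M_\sigma\mathbf 1-M_\sigma^T\mathbf 1)\ge-s_\sigma\operatorname{osc}f,$$

because $M_\sigma\mathbf 1$ and $M_\sigma^T\mathbf 1$ are nonnegative and both have sum $s_\sigma$.

Let $\Delta$ be the largest $|\Delta_{uv}|$ with $|M_{uv}|\ge1/W$. By (2.2), $\operatorname{osc}f\le N\Delta$. Subtract the last two displays and use $e^t-1-t\ge\frac13\min\{|t|,t^2\}$. This gives

$$\min\{\Delta,\Delta^2\}\le3Ws_\sigma(1+N\Delta).$$

Since $6NWs_\sigma<1$, we must have $\Delta\le1$, and then $\Delta^2\le6NWs_\sigma$. The relation $z_2=X_\sigma z_1$ implies $X_\sigma\mathbf 1\ge e^{-N\Delta}\mathbf 1$. Hence

$$\|X-X_\sigma\|_\infty=\|(X-X_\sigma)\mathbf 1\|_\infty\le N\Delta\le\sqrt{12W}\,N^2\sigma^{1/4}.$$

If $\operatorname{tr}J<0$, apply this estimate to $(M^T,-J)$. Transposing (1.1) shows that the minimal solution for that pair is $\Omega_1^{-1}X^T\Omega_2$, where $\Omega_1,\Omega_2$ are the blocks of $\Omega$. The same relation holds after adding $\sigma I$. Returning to $X$ costs a factor of at most $NW^2$. □

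We can now state the main result.

**THEOREM 5.2.** *Let $M$ be an irreducible $N\times N$ matrix with $m$ nonzero entries that satisfies (1.3). Let $J$ be real diagonal with entries of both signs, let $\tau\in(0,\infty]$, and let $W\ge2$ satisfy (2.1) and (2.2). Given a sector constant $\kappa$, a vector $x\in\mathbb R^n$ and $0<\varepsilon\le1/2$, one can compute a vector $r$ with*

$$\|r-\mathcal Rx\|_\infty\le\varepsilon\|x\|_\infty$$

*in*

$$m\,\kappa^{16}\Big(\log\frac{NW}\varepsilon\Big)^{O(1)}$$

*expected ops. In particular, if $M$ is symmetric, the minimal nonnegative solution of (1.1) can be applied to a vector to this accuracy in $m(\log(NW/\varepsilon))^{O(1)}$ expected ops, whether the equation is nonsingular, singular or critical.*

*Proof.* Take $\sigma=c\,\varepsilon^4(NW)^{-12}$ with a small absolute constant $c$. Lemma 5.1 gives $\|\mathcal R-\mathcal R_\sigma\|_\infty\le\varepsilon/2$. The matrix $M_\sigma$ satisfies (3.1), has the same sector constant, and satisfies (2.1) with $2W$ in place of $W$. Moreover, $\Lambda_\sigma=O(\log(NW/\varepsilon))$. Apply Theorem 4.3 with tolerance $\varepsilon/2$, and solve the Laplacian systems by Theorem 2.3. □

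Products with $X^T$ are obtained in the same way from the pair $(M^T,-J)$.

## 6. Conclusions

The transport equation of [19, 7] is both of rank one and reversible. We have shown that the second property alone allows the solution to be applied in nearly linear time, on any scattering graph and uniformly up to the critical case. The structure that replaces the Cauchy-like representation is a spectral equivalence with a sparse resistor network.

The results have definite limits. The error bound is normwise, so very small entries receive high relative accuracy only if $\varepsilon$ is reduced accordingly. The cost is counted in arithmetic operations. The algorithm tolerates inexact solves and never recovers a diagonal from a singular displacement equation, the step blamed in [7] for the instability, but we have not given a floating point analysis. The exponents and constants have not been optimized, and no numerical experiments have been carried out, so we make no claim about practical speed.

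Two questions remain open here. One is whether a modified network removes the factor $K$ from Theorem 3.6. The other is whether the multipliers can be localized in space so as to treat inhomogeneous media.
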